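\documentclass[12pt, a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Lang{\mathcal{L}}
\newcommand\LPP{\mathsf{LPP_1}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\D{\mathsf{D}}
\newcommand\ax[1]{\mathsf{(#1)}}
\newcommand\ext[1]{[\![#1]\!]}
\newcommand\Alg{\mathcal{A}}
\newcommand\Add{\mathcal{T}}
\newcommand\hit{\operatorname{hit}}
\newcommand\Lot{\mathsf{Lot}}
\newcommand\Hall{\mathsf{Hall}}
\newcommand\Avg{\mathsf{Avg}}

\title{The Proof Complexity of\\ Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study derivations in probabilistic logic, with or without justification
terms. We give valid formulas with $n$ atoms and size $O(n^4)$ that need
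$2^{n-o(n)}$ steps in every schematic Hilbert calculus of finite width. Such a
calculus may use any validity-preserving schemata, each of bounded nesting depth,
with a fixed bound on the number of variables under probabilistic operators.
The lower bound is unconditional. It holds for a cost measure that ignores
numerical parameters and classical reasoning, and so it also constrains infinitary
derivations. For this measure and for formulas without nested operators the
exponent is asymptotically optimal. We also show that no finitary calculus of this
kind is complete, and that the infinitary Archimedean rule lowers the cost of some
purely modal theorems from $2^{n^{\Omega(1)}}$ to $O(n^2)$.
\end{abstract}

\section{Introduction}

Probabilistic logics extend a base logic by formulas $P_{\geq s}A$, which state
that the probability of $A$ is $s$ or more. Much of the work on these logics
concerns their axiomatization. Fagin, Halpern and Megiddo~\cite{fhm,fh} obtain a
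complete system by admitting linear inequalities into the language. Heifetz and
Mongin~\cite{hm} keep the simple language and use a rule that involves arbitrarily
many events. The logic $\LPP$ of~\cite{orm} and the system of Zhou~\cite{zhou} use
a few simple axioms and an Archimedean rule with infinitely many premises.

Justification logic replaces the modality $\Box$ by terms that record the reasons
for a belief~\cite{art}. Its combination with $\LPP$ is the logic
$\PPJ$~\cite{kos}. Kokkinis~\cite{kok,kokj} proved that satisfiability in $\PPJ$ is
$\mathsf{PSPACE}$-complete. His tableau splits into exponentially many cases, of
which only a few are needed to build a model. His hardness proof embeds the modal
logic $\D$ by reading $\Box$ as $P_{\geq 1}$. This determines how hard it is to
recognize a theorem, but not how long its derivation has to be. Can a good choice
of lemmas, or of axioms, avoid the exponential case distinction when we prove
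\emph{validity}?

We show that it cannot. We consider all calculi whose axioms and rules are
validity-preserving schemata, each of bounded nesting depth, with at most $w$
variables under probabilistic operators. We call $w$ the width; $\PPJ$ has width
$2$. The \emph{cost} of a derivation is the number of different sets of formulas
that its steps substitute for these variables. It is at most the number of steps,
and it can be finite for an infinite derivation. We prove the following.
\begin{enumerate}
\item
Some valid formulas with $n$ atoms and size $O(n^4)$ require cost $2^{n-w-o(n)}$ in
every such calculus (Theorem~\ref{thm:lower}). They say that a lottery cannot give
each of $K$ tickets a chance above $1/K$. The bound survives the addition of
arbitrary real arithmetic and of linear rules of unbounded width, so it applies to
the probabilistic systems of~\cite{fhm,fh,hm,zhou} too (Theorem~\ref{thm:rich}).
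\item
The exponent is asymptotically optimal for Boolean combinations of probabilistic
statements about propositional formulas, which include the hard formulas. Every
valid formula $A$ of this form with $n$ atoms has a $\PPJ$-derivation of cost
$O(2^n|A|)$ (Theorem~\ref{thm:upper}).
\item
No finitary calculus of finite width derives all valid formulas
(Theorem~\ref{thm:incomplete}). So infinitary rules are needed at finite width
even for weak completeness.
\item
Some polynomial-size theorems of $\D$ have infinite $\PPJ$-derivations of cost
$O(n^2)$, while their finite derivations in any calculus of fixed width have cost at
least $2^{n^{1/3-o(1)}}$ (Theorem~\ref{thm:speedup}).
\end{enumerate}
The substitution rule and rules that require a fresh atom are not schemata in our
sense, and we make no claim about them.

The closest earlier result is Hrube\v{s}'s lower bound $2^{n^{\Omega(1)}}$ for
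Hilbert systems of modal logics~\cite{hru}; see also~\cite{jer09,akb}. We follow him
in counting only non-classical steps. His method extracts a monotone circuit from a
derivation. We adapt it for the finite derivations in the fourth result, which also
shows that no such extraction, polynomial in the cost, exists for full $\PPJ$. We
know of no earlier unconditional superpolynomial bound for the probabilistic
calculi above. Admissible rules were treated in~\cite{mk,jer06} for intuitionistic
and certain transitive modal logics, by polynomial simulations. Our treatment is
semantic. A relative of the third result, for axiom schemata of comparative
probability, is proved in~\cite{iimm}.

The combinatorial ideas come from linear programming. Yannakakis~\cite{yan} bounded
the size of linear descriptions of polytopes by rectangle covers. This was applied
in~\cite{fmptw}, through the unique disjointness problem, to the correlation
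polytope, whose points list the probabilities of pairs of events~\cite{pit}. Kaibel
and Weltge~\cite{kw} obtained the bound $1.5^n$ there, and~\cite{ksz} gives other
low-dimensional polytopes with bounds close to the number of vertices. To reach the
base $2$ with short formulas we use an unbalanced disjointness problem, as
in~\cite{pat}, and the entropy method of~\cite{bjks,bp}. Bipartite matching was used
in~\cite{op} to separate monotone linear programs from monotone circuits. Lower
bounds for Lov\'asz--Schrijver proofs and related circuits have recently been
announced~\cite{she}; we do not use them.

\section{Calculi for Probabilistic Logic}

The language $\Lang$ of $\LPP$ is given by
\[
A ::= p ~|~ \lnot A ~|~ A \land A ~|~ P_{\geq s} A
\]
where $p$ ranges over a countably infinite set of atoms and
$s\in\mathbb{Q}\cap[0,1]$. We call $s$ a threshold. The other connectives, $\top$
and $\bot$ are defined as usual, and
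\[
P_{<s}A \equiv \lnot P_{\geq s}A~,\qquad
P_{\leq s}A \equiv P_{\geq 1-s}\lnot A~,\qquad
P_{>s}A \equiv \lnot P_{\leq s}A~.
\]
The size $|A|$ counts symbols, with one symbol for each atom and each operator. The
depth of $A$ is the nesting depth of its probabilistic operators. A formula is
\emph{flat} if it is a Boolean combination of formulas $P_{\geq s}B$ with $B$ of
depth $0$. Logarithms are binary.

A model consists of a finite non-empty set $U$ of worlds and, for each $u\in U$, a
truth assignment and a probability measure $\mu_u$ on the powerset of $U$. The
formula $P_{\geq s}A$ holds at $u$ if $\mu_u([A])\geq s$, where $[A]$ is the set of
worlds at which $A$ holds. A formula is valid if it holds at every world of every
model. By the small model property~\cite[Theorem~4]{kok}, arbitrary measurable
models give the same valid formulas. Substitution instances of valid formulas are
valid. Table~\ref{tab:lpp} shows the system $\LPP$, which is sound and
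complete~\cite{orm}.

\begin{table}[ht]
\centering
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|c l|}
\hline
& Axioms:\\
$\ax{P}$ & classical tautologies\\
$\ax{PI}$ & $P_{\geq 0}A$\\
$\ax{WE}$ & $P_{\leq r}A\to P_{<s}A$ \quad ($r<s$)\\
$\ax{LE}$ & $P_{<s}A\to P_{\leq s}A$\\
$\ax{DIS}$ & $P_{\geq r}A\land P_{\geq s}B\land P_{\geq 1}\lnot(A\land B)\to
P_{\geq\min(1,r+s)}(A\lor B)$\\
$\ax{UN}$ & $P_{\leq r}A\land P_{<s}B\to P_{<r+s}(A\lor B)$ \quad ($r+s\leq 1$)\\
& Rules:\\
$\ax{MP}$ & $A,\ A\to B ~/~ B$\\
$\ax{CE}$ & $A ~/~ P_{\geq 1}A$\\
$\ax{ST}$ & $\{A\to P_{\geq s-1/k}B \mid k\in\mathbb{N},\ k\geq 1/s\} ~/~
A\to P_{\geq s}B$ \quad ($s>0$)\\
\hline
\end{tabular}
\caption{\label{tab:lpp} The System $\LPP$}
\end{table}

\begin{definition}[Calculus]
A \emph{schema} is a pair $\Gamma/C$, where $C\in\Lang$ and
$\Gamma\subseteq\Lang$ is a set of formulas of bounded depth, possibly empty or
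infinite. Its atoms serve as variables. A variable is \emph{inner} if it occurs in
the scope of a probabilistic operator somewhere in the schema. The schema is
\emph{admissible} if, for every substitution $\tau$, the validity of all members of
$\tau\Gamma$ implies the validity of $\tau C$.

A \emph{calculus of width $w$} is a set of admissible schemata with at most $w$
inner variables each. It is \emph{finitary} if each schema has finitely many
premises.
\end{definition}

A calculus may contain infinitely many schemata, so side conditions on the
thresholds are unrestricted. Admissibility is no restriction either: if a set of
schemata derives exactly the valid formulas, then all its members are admissible.
The system $\LPP$ is a calculus of width $2$.

\begin{definition}[Derivation and Cost]
A \emph{derivation} is a well-ordered sequence of formulas. Each is a classical
tautology or is obtained by a \emph{step}: it equals $\tau C$ for a specified schema
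$\Gamma/C$ of the calculus and a specified substitution $\tau$, and all members of
$\tau\Gamma$ occur earlier. The \emph{base} of the step is the set
\[
\{\tau p \mid p \text{ is an inner variable of } \Gamma/C\}~.
\]
The \emph{cost} of the derivation is the number of different non-empty bases of its
steps.
\end{definition}

For example, $\ax{MP}$ is free of charge. All instances of $\ax{DIS}$ and $\ax{UN}$
for one pair $A,B$ together cost $1$, and so do all applications of $\ax{ST}$ for
one formula $B$.

\section{Removing Justifications}

The language of $\PPJ$ has the additional clause $t:A$, where the term $t$ is built
from constants and variables by $\cdot$ and $!$. The system $\PPJ$ applies the
schemata of $\LPP$ to this language and adds the formulas
\begin{align*}
\ax{J}\quad & t:(A\to B)\to(t':A\to t\cdot t':B)~,\\
\ax{AN!}\quad & {!^k}c:\cdots:{!c}:c:A
\qquad\text{for a constant $c$, an axiom $A$ and $k\geq 0$}~.
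\end{align*}
We can extend any calculus in the same way. From now on, derivations may use
formulas with justifications, and they may contain $\ax{J}$ and $\ax{AN!}$ free of
charge. For a finite non-empty set $V$ of atoms, $\Lang_V$ denotes the set of
formulas of $\Lang$ over $V$.

\begin{lemma}\label{lem:erase}
If $A\in\Lang_V$ has a derivation, then it has a derivation in the same calculus, of
no greater cost, whose formulas and substituted formulas all belong to $\Lang_V$. If
the first derivation is finite, so is the second.
\end{lemma}

\begin{proof}
Replace every maximal subformula $t:B$, and every remaining atom outside $V$, by a
fixed tautology over $V$. This map fixes $A$ and commutes with $\lnot$, $\land$ and
$P_{\geq s}$. So it takes a step to a step by the same schema, and equal bases to
equal bases. It takes tautologies, $\ax{J}$ and $\ax{AN!}$ to tautologies.
\end{proof}

In all lower bounds we let $V$ be the set of atoms of the derived formula and assume
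that the derivation has this form.

\section{Phantom Measures}

Let $Y$ be the set of truth assignments to $V$. The \emph{static model} has the
worlds $y\in Y$, where $y$ carries the assignment $y$ and the point mass $\delta_y$.
For $A\in\Lang_V$ let $\ext{A}\subseteq Y$ be the truth set of $A$ in this model.
Then $\ext{P_{\geq s}A}$ is $\ext{A}$ for $s>0$ and $Y$ for $s=0$.

For a base $\beta$, let $\Alg(\beta)$ be the Boolean algebra of subsets of $Y$
generated by the sets $\ext{B}$ with $B\in\beta$. Its minimal non-empty members are
its \emph{cells}. They partition $Y$, and in width $w$ there are at most $2^w$ of
them.

\begin{definition}[Phantom]
A \emph{phantom} is any function $\xi$ from the powerset of $Y$ to $\mathbb{R}$. For
$A\in\Lang_V$ we define $\xi\models A$ by making all atoms false, treating the
connectives classically and putting
\[
\xi\models P_{\geq s}B \quad\Longleftrightarrow\quad \xi(\ext{B})\geq s~.
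\]
The phantom \emph{fits} a derivation $\pi$ if for every non-empty base $\beta$ of
$\pi$ there is a probability measure $\mu$ on $Y$, with rational values, such that
\[
\mu(E)\geq s \quad\Longleftrightarrow\quad \xi(E)\geq s
\]
for all $E\in\Alg(\beta)$ and all thresholds $s$ that occur in $\pi$.
\end{definition}

So no single step can tell a fitting phantom from a measure. We show that the whole
derivation cannot do so either. An admissible rule need not preserve truth in a
model, so a direct induction is not available. Instead we describe the phantom by a
translation and prove that the translated formulas are valid.

\begin{theorem}[Soundness for Phantoms]\label{thm:phantom}
Let $\pi$ be a derivation over $\Lang_V$ in a calculus of finite width. If $\xi$
fits $\pi$, then $\xi\models A$ for every formula $A$ of $\pi$.
\end{theorem}

\begin{proof}
For $G\in\Lang$ define a translation $A\mapsto A^G$ of $\Lang_V$. It commutes with
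$\lnot$ and $\land$, and
\[
p^G=\lnot G\land p~,\qquad
(P_{\geq s}B)^G=
\begin{cases}
G\lor P_{\geq s}(B^G) & \text{if } \xi\models P_{\geq s}B~,\\
\lnot G\land P_{\geq s}(B^G) & \text{otherwise.}
\end{cases}
\]
The following two facts are immediate.
\begin{enumerate}[label=(\alph*)]
\item At a world where $G$ holds, $A^G$ holds iff $\xi\models A$.
\item At a world where $G$ fails, $p^G$ agrees with $p$, and $(P_{\geq s}B)^G$ agrees
with $P_{\geq s}(B^G)$.
\end{enumerate}
Fix an atom $g\notin V$. By (a) it suffices to show that $A^g$ is valid for every
formula $A$ of $\pi$. We use induction along $\pi$. Note that if $A^g$ is valid,
then so is its substitution instance $A^G$, for every $G$.

Tautologies translate to tautologies. Consider a step with schema $\Gamma/C$,
substitution $\tau$ and base $\beta$. Let $\mu$ be the measure provided for $\beta$.
(If $\beta$ is empty, the schema has no probabilistic operator and any rational
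$\mu$ will do.) The schema has bounded depth and finitely many inner variables. So
there is a $d$ that bounds the depth of $\tau B$ for all subformulas $P_{\geq s}B$
of the schema. For $y\in Y$ let $X_{y,0}$ be the conjunction of $\lnot g$ and the
literals over $V$ that are true in $y$. Put
\[
X_{y,i+1}=X_{y,0}\land P_{\geq 1}X_{y,i}~,\qquad
G=g\land\bigwedge_{y\in Y}P_{\geq\mu(\{y\})}X_{y,d}~.
\]

Suppose that $X_{y,i}$ holds at a world $u$ and that $A\in\Lang_V$ has depth at most
$i$. We claim that $A^G$ holds at $u$ iff $y\in\ext{A}$. We use induction on $A$.
Since $G$ fails at $u$, fact (b) applies, and only the case $A=P_{\geq s}B$ needs an
argument. Here $\mu_u$ is concentrated on $[X_{y,i-1}]$. By the induction hypothesis
$\mu_u([B^G])=\delta_y(\ext{B})$, which gives the claim.

The formulas $X_{y,d}$ exclude each other and the numbers $\mu(\{y\})$ sum to $1$.
So at a world $u$ where $G$ holds, $X_{y,d}$ has probability exactly $\mu(\{y\})$.
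By the claim, every such world satisfies
\begin{equation}\label{eq:guard}
\mu_u([A^G])=\mu(\ext{A})\quad\text{for all $A\in\Lang_V$ of depth at most $d$.}
\end{equation}

Define a substitution by $\tau'p=(\tau p)^G$. We show by induction that
$\tau'B\leftrightarrow(\tau B)^G$ is valid for every subformula $B$ of the schema.
Variables and connectives are immediate. Let $B=P_{\geq s}B'$. By the induction
hypothesis $\tau'B$ is equivalent to $P_{\geq s}((\tau B')^G)$. Where $G$ fails,
this agrees with $(\tau B)^G$ by (b). Where $G$ holds, it says that
$\mu(\ext{\tau B'})\geq s$, by~\eqref{eq:guard}. All variables of $B'$ are inner, so
$\ext{\tau B'}\in\Alg(\beta)$. By the choice of $\mu$ the last inequality is
therefore equivalent to $\xi\models\tau B$, and by (a) to $(\tau B)^G$.

The members of $\tau\Gamma$ occur earlier in $\pi$. Hence all members of
$\tau'\Gamma$ are valid. By admissibility $\tau'C$ is valid, and so is $(\tau C)^G$.

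It remains to pass from $G$ to $g$. Given a model $M$, form $M'$ as follows. Add a
disjoint copy of the static model in which $g$ is false. At each old world where $g$
holds, replace the measure by $\mu$, placed on this copy. The new world $y$
satisfies $X_{y,d}$. So $G$ and $g$ hold at the same worlds of $M'$, and
$(\tau C)^g$ holds everywhere in $M'$. By (a), (b) and induction on $A$, every $A^g$
has the same truth value at an old world in $M$ as in $M'$. Thus $(\tau C)^g$ holds
everywhere in $M$.
\end{proof}

\section{The Lower Bound}

Let $m\geq 4$ and $\ell\geq 2$, and put
\[
n=m\ell~,\qquad q=2^{\ell-1}~,\qquad K=mq~.
\]
Let $V$ consist of $m$ blocks of $\ell$ atoms. We write an assignment as
$y=(y_1,\ldots,y_m)$ and read the block $y_i$ as a pair in
$\{1,\ldots,q\}\times\{0,1\}$. The \emph{ticket} $T_{i,j,b}$ is the conjunction of
$\ell$ literals that says $y_i=(j,b)$. For a ticket $T$ put
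$R(T)=P_{>1/K}T\land P_{<2/K}T$. The \emph{lottery formula} $\Lot_{m,\ell}$ is
\[
\bigwedge_{i\leq m,\ j\leq q}\big(R(T_{i,j,0})\lor R(T_{i,j,1})\big)
\ \to\
\bigvee_{T\neq T'}\big(R(T)\land R(T')\land P_{>0}(T\land T')\big)~,
\]
where $T$ and $T'$ range over tickets. It is flat and has size $O(K^2\ell)$. It is
valid, because the antecedent provides $K$ tickets that satisfy $R$, and their
probabilities sum to more than $1$.

A \emph{table} is a matrix $z\in\{0,1\}^{m\times q}$, with rows $z_1,\ldots,z_m$. It
\emph{selects} the $K$ tickets $T_{i,j,z_{ij}}$. Let $\hit(z,y)$ be the number of
selected tickets that are true in $y$. Block $i$ contributes $0$ or $1$ to this
number, depending only on $z_i$ and $y_i$. For each table there are $q^m$
assignments with no hit and $mq^m$ assignments with exactly one hit.

\begin{lemma}\label{lem:rect}
Let $Z$ be a set of tables and $E\subseteq Y$. If no pair in $Z\times E$ has exactly
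one hit, then at most $\ell^m2^{mq}$ pairs in $Z\times E$ have no hit.
\end{lemma}

\begin{proof}
Suppose that $N>0$ pairs in $Z\times E$ have no hit, and let $(z,y)$ be uniformly
distributed on them. Put
\[
W_i=(y_1,\ldots,y_{i-1},z_{i+1},\ldots,z_m)~,
\]
and let the random variable $\nu_i$ be the number of values of $y_i$ that are
possible given $W_i$.

Take two of the $N$ pairs, $(z',y')$ and $(z'',y'')$, with the same value of $W_i$.
The pair $(z',y'')$ lies in $Z\times E$. It has no hit before block $i$, where $y''$
agrees with $y'$. It has no hit after block $i$, where $z'$ agrees with $z''$. By
the assumption it has no hit in block $i$ either. So, given $W_i$, each possible
value $(j,b)$ of $y_i$ forces $z_{ij}=1-b$ for all possible values of $z_i$. In
particular, different possible values of $y_i$ have different $j$, and at most
$2^{q-\nu_i}$ values of $z_i$ are possible.

Let $\nu$ be the average of the expectations of $\nu_1,\ldots,\nu_m$, and let $H$
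denote Shannon entropy. The chain rule and the concavity of the logarithm give
\begin{align*}
H(y\mid z)&=\sum_i H(y_i\mid y_1,\ldots,y_{i-1},z)
\leq\sum_i H(y_i\mid W_i)\leq m\log\nu~,\\
H(z\mid y)&=\sum_i H(z_i\mid z_{i+1},\ldots,z_m,y)
\leq\sum_i H(z_i\mid W_i)\leq m(q-\nu)~.
\end{align*}
If $\nu\leq\ell$, then $\log N=H(z)+H(y\mid z)\leq mq+m\log\ell$. If $\nu>\ell$, then
$\log N=H(y)+H(z\mid y)\leq m\ell+m(q-\nu)\leq mq$.
\end{proof}

The lemma lets us put a small negative probability on one assignment without any
step of a cheap derivation detecting it.

\begin{theorem}[Lower Bound]\label{thm:lower}
In a calculus of width $w$, with or without justifications, every derivation of
$\Lot_{m,\ell}$ has cost at least
\[
\frac{2^{\,n-w}}{(2\ell)^m}~.
\]
For $\ell=\lceil\log m\rceil$ the formula has size $O(n^4)$, its thresholds have
$O(\log n)$ bits, and the bound is $2^{\,n-w-O(n\log\log n/\log n)}$.
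\end{theorem}

\begin{proof}
Suppose that $\pi$ has smaller cost. Then the algebras of its non-empty bases have
fewer than $2^n/(2\ell)^m=(q/\ell)^m$ cells in total. For each such cell $E$, let
$Z_E$ be the set of tables $z$ such that no $y\in E$ has $\hit(z,y)=1$. By
Lemma~\ref{lem:rect}, the sets $Z_E\times E$ together contain fewer than
$q^m2^{mq}$ pairs without a hit. So they miss some pair $(z,y^*)$ with
$\hit(z,y^*)=0$. This means:
\begin{equation}\label{eq:cell}
\text{every cell that contains $y^*$ contains some $y$ with $\hit(z,y)=1$.}
\end{equation}
Let $\mu_z$ be the uniform measure on the $mq^m$ assignments $y$ with $\hit(z,y)=1$.
For a rational $\eta$ with $0<\eta\leq 1/(mq^m)$ put
\[
\xi=(1+\eta)\mu_z-\eta\,\delta_{y^*}~.
\]
This function is additive and $\xi(Y)=1$. By~\eqref{eq:cell} it is non-negative on
every cell. For a base $\beta$, place the mass $\xi(E)$ on one point of each cell
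$E$ of $\Alg(\beta)$. The result is a rational probability measure that equals $\xi$
on $\Alg(\beta)$. Hence $\xi$ fits $\pi$.

Under $\mu_z$, a selected ticket has probability $q^{m-1}/(mq^m)=1/K$, and any other
ticket has probability $(m-1)/K$. No selected ticket is true in $y^*$. So $\xi$
gives each selected ticket the value $(1+\eta)/K$, and each other ticket at least
$(m-1)/K-\eta\geq 2/K$. Thus $\xi\models R(T)$ exactly for the selected tickets, and
$\xi$ satisfies the antecedent of $\Lot_{m,\ell}$. If $T\neq T'$ are selected, then
every member of $\ext{T\land T'}$ has at least two hits, so
$\xi(\ext{T\land T'})=0$. Hence $\xi$ falsifies the consequent. This contradicts
Theorem~\ref{thm:phantom}.

For $\ell=\lceil\log m\rceil$ we have $K\leq m^2$ and
$m\log(2\ell)=n\log(2\ell)/\ell$, which gives the last statement.
\end{proof}

\textbf{Richer Languages and Wide Rules.}
We may add to $\Lang$ any collection of operators $P_Q(B_1,\ldots,B_r)$ with
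$r\geq1$ and $Q\subseteq\mathbb{R}^r$. Such a formula holds at $u$ if the vector of
the probabilities $\mu_u([B_i])$ lies in $Q$. This covers linear and polynomial
inequalities, conditional probability and independence. Schemata and admissibility
then refer to the larger language.

We may also allow \emph{linear steps}. A linear step has an inequality
\[
c_0+c_1B_1+\cdots+c_rB_r\geq 0
\]
with real coefficients and any number of formulas. Its premise is a formula that
classically implies this inequality between the truth values of the $B_i$. Its
conclusion is any formula that follows numerically from the inequality between their
probabilities. More precisely, the conclusion must be true whenever atoms and
justification assertions get arbitrary truth values and each formula $B$ gets an
arbitrary real number $x(B)$ as its probability, subject to
$c_0+\sum_ic_ix(B_i)\geq 0$. Each different inequality with $r\geq 1$ adds $1$ to
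the cost. The inequality $0\geq 0$ is free, so all purely numerical truths are
available as axioms.

\begin{theorem}\label{thm:rich}
Theorem~\ref{thm:lower} remains true when the language has additional operators
$P_Q$ and derivations may contain linear steps.
\end{theorem}

\begin{proof}
The replacement in Lemma~\ref{lem:erase} takes linear steps to linear steps, so the
lemma still holds. All steps preserve validity. Hence each inequality of $\pi$
defines a non-negative function $f=c_0+\sum_ic_i\mathbf{1}_{\ext{B_i}}$ on $Y$. In
the proof of Theorem~\ref{thm:lower}, count the support of each such $f$ with
$r\geq1$ as one more cell. Then $f(y^*)>0$ implies that $f$ has positive
expectation under $\mu_z$. There are finitely many such $f$, so for small enough
$\eta$ they all satisfy
\begin{equation}\label{eq:linear}
c_0+\sum_ic_i\,\xi(\ext{B_i})=\sum_{y\in Y}\xi(\{y\})f(y)\geq 0~.
\end{equation}

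It remains to extend Theorem~\ref{thm:phantom} to this $\xi$. Evaluate and translate
$P_Q$ in the same way as $P_{\geq s}$. The set $\ext{P_Q(B_1,\ldots,B_r)}$ is a
Boolean combination of the sets $\ext{B_i}$, and our measures equal $\xi$ on
$\Alg(\beta)$. So the argument for schemata is unchanged.

Consider a linear step with premise $A$ and conclusion $C$, where $A^g$ is valid.
The translation commutes with the connectives. So the truth values of the $B_i^g$
satisfy the inequality at every world, and hence so do their probabilities. At a
world $u$ where $g$ fails, $C^g$ has the value of $C$ under $x(B)=\mu_u([B^g])$, so
it holds. At a world where $g$ holds, $C^g$ has the value of $C$ under
$x(B)=\xi(\ext{B})$, so it holds by~\eqref{eq:linear}.
\end{proof}

In the linear systems of~\cite{fhm,fh} for one measure and measurable events, the
axioms about inequalities are numerical truths, and the axioms about probability
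have width at most $2$. (The side condition that two formulas are equivalent becomes
a premise.) The rule (B) of~\cite{hm} is a linear step. The other schemata
of~\cite{hm}, and those of~\cite{zhou}, have width at most $2$. So all these systems
need $2^{n-o(n)}$ steps for the lottery formulas with $\ell=\lceil\log m\rceil$.

\section{The Upper Bound}

An \emph{addition} is a triple $(B,C,D)$ of formulas of depth $0$ such that
$\lnot(B\land C)$ and $D\leftrightarrow B\lor C$ are tautologies. Let $\Add$ be a
finite set of additions. A \emph{solution} of $\Add$ assigns a number
$x(B)\in[0,1]$ to each member $B$ of each triple. It must give $1$ to tautologies and
$0$ to contradictions, and satisfy $x(B)+x(C)=x(D)$ for all $(B,C,D)\in\Add$. The
next lemma is a local form of the completeness proof of~\cite{orm}.

\begin{lemma}\label{lem:local}
Let $A$ be flat, and let the argument of every probabilistic operator in $A$ be a
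member of a triple of $\Add$. Suppose that $A$ is true under every solution $x$ of
$\Add$, when $P_{\geq s}B$ is read as $x(B)\geq s$. Then $A$ has an
$\LPP$-derivation of cost $O(|\Add|)$.
\end{lemma}

\begin{proof}
The \emph{neighbourhood} of a triple is the set of formulas built from its members
by $\lnot$, $\land$ and $\lor$, nested at most three deep. Its cardinality is bounded
by a constant. Let $F$ be the union of the neighbourhoods. Call a formula
\emph{cheap} if it has an $\LPP$-derivation in which every base is contained in some
neighbourhood. Such a derivation has cost $O(|\Add|)$. By concatenating derivations
we see that the cheap formulas are closed under $\ax{MP}$, and under $\ax{ST}$ for
$B\in F$.

Suppose that $A$ is not cheap. Enumerate the pairs $(s,B)$ with a threshold $s>0$
and $B\in F$. We build formulas $G_0,G_1,\ldots$ whose negations are not cheap,
starting with $G_0=\lnot A$. Let $(s,B)$ be the $i$-th pair. If
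$G_i\to P_{\geq s}B$ is cheap, put $G_{i+1}=G_i$. Otherwise, by $\ax{ST}$, some
$G_i\to P_{\geq s-1/k}B$ is not cheap, and we put
$G_{i+1}=G_i\land\lnot P_{\geq s-1/k}B$. By propositional compactness there is a
classical valuation $v$, treating formulas $P_{\geq s}B$ as atoms, that satisfies
all cheap formulas and all $G_i$.

For $B\in F$ consider the thresholds $s$ for which $v$ satisfies $P_{\geq s}B$. This
set contains $0$ by $\ax{PI}$ and is downward closed by $\ax{LE}$ and $\ax{WE}$. By
the construction, it contains a threshold $s>0$ whenever it contains all $s-1/k$.
Let $x(B)$ be its supremum. Then $v$ satisfies $P_{\geq s}B$ iff $x(B)\geq s$. So
$A$ is false under $x$.

We obtain a contradiction by showing that $x$ solves $\Add$. The following facts
hold whenever the formulas to which $x$ is applied lie in one neighbourhood.
\begin{enumerate}[label=(\arabic*)]
\item
$x(B)=1$ for a tautology $B$, by $\ax{CE}$.
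\item
$x(B)+x(\lnot B)=1$. If the sum were larger, rationals with
$1-x(\lnot B)<r<s<x(B)$ would violate $\ax{WE}$. If it were smaller, a rational with
$x(B)<s<1-x(\lnot B)$ would violate $\ax{LE}$.
\item
$x(B\lor C)\leq x(B)+x(C)$. Otherwise choose rationals $r>x(B)$ and $s>x(C)$ with
$r+s<x(B\lor C)$. Then $v$ satisfies $P_{\leq r}B$ by $\ax{LE}$, and it violates
$\ax{UN}$.
\item
If $B\to C$ is a tautology, then $1=x(\lnot B\lor C)\leq 1-x(B)+x(C)$, so
$x(B)\leq x(C)$.
\end{enumerate}
By (1) and (2), tautologies and contradictions in $\Add$ get the right values. Let
$(B,C,D)\in\Add$. By (4) we have $x(D)=x(B\lor C)$ and $x(B)\leq x(\lnot C)$, so
$x(B)+x(C)\leq 1$. By $\ax{CE}$, $v$ satisfies $P_{\geq 1}\lnot(B\land C)$. Hence
$\ax{DIS}$ gives $x(B\lor C)\geq r+s$ for all thresholds $r\leq x(B)$ and
$s\leq x(C)$. Together with (3) this yields $x(D)=x(B)+x(C)$.
\end{proof}

The linear system of~\cite{fhm} has all valid Boolean combinations of linear
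inequalities as axioms. There the hypothesis of the lemma gives a \emph{finite}
derivation with $O(|\Add|)$ steps. Each constraint on a solution takes a bounded
number of steps, and the implication from the constraints to $A$ is one axiom.

Suppose that $D$ is equivalent to the disjunction of the mutually exclusive formulas
$B_1,\ldots,B_r$. Then $r+1$ additions, passing through the partial disjunctions,
force $x(D)=\sum_ix(B_i)$. We say that they \emph{split} $D$ into the $B_i$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Every valid flat formula $A$ with $n$ atoms has a derivation of cost $O(2^n|A|)$ in
$\LPP$, and hence in $\PPJ$.
\end{theorem}

\begin{proof}
For each $y\in Y$ fix a conjunction of literals $C_y$ that describes it. Split
$\top$, and every argument $B$ of an operator in $A$, into the $C_y$ that imply it.
This takes $O(2^n|A|)$ additions. A solution $x$ defines a probability measure by
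$\mu(\{y\})=x(C_y)$, and $x(B)=\mu(\ext{B})$ for all these $B$. Add a world with
measure $\mu$ to the static model. Since $A$ holds there, it is true under $x$. Now
apply Lemma~\ref{lem:local}.
\end{proof}

So for $\ell=\lceil\log m\rceil$ the least cost of a $\PPJ$-derivation of
$\Lot_{m,\ell}$ is $2^{(1+o(1))n}$, and no flat formulas of polynomial size have a
larger leading exponent.

\section{The Archimedean Rule}

The rule $\ax{ST}$ is usually motivated by strong completeness. We give two further
reasons for it. A finite derivation contains only finitely many thresholds, and so
it can be fitted by phantoms that are not additive.

\textbf{The Rule Cannot Be Replaced.}
Let $m\geq 2$, and let the propositional formula $S_m$ say that exactly $m$ of the
atoms $p_1,\ldots,p_{2m}$ are true. Put
\[
\Avg_m \;=\; P_{\geq 1}S_m\to\bigvee_{i\leq 2m}P_{\leq 1/2}\,p_i~.
\]
This formula is valid, since under its antecedent the probabilities of the $p_i$ sum
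to $m$.

\begin{theorem}\label{thm:incomplete}
The formula $\Avg_m$ has no finite derivation in any calculus of width $w<m$. Hence
no finitary calculus of finite width, with or without justifications, derives all
valid flat formulas.
\end{theorem}

\begin{proof}
Let $\pi$ be such a derivation. Put $Z=\ext{S_m}$ and $Z_i=Z\cap\ext{p_i}$. Any $m$
of the atoms take all combinations of values on $Z$. In particular, the $4m$ sets
$Z_i$ and $Z\setminus Z_i$ are distinct. Let $\Lambda$ be the affine space of signed
measures $\mu$ on $Z$ with $\mu(Z)=1$ and $\mu(Z_i)=1/2$ for all $i$. It is defined
over $\mathbb{Q}$ and contains the uniform measure.

Call $E\subseteq Z$ \emph{rigid} if $\mu(E)$ is constant on $\Lambda$. The only rigid
sets are $\emptyset$, $Z$, the $Z_i$ and their complements. This is a known fact
(see~\cite{fi}), and we include the argument. The indicator function of a rigid set
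is a linear combination of the constant $1$ and the coordinates $y(p_i)$. The
coordinates sum to $m$, so it has the form $\sum_ic_i\,y(p_i)$. Exchanging a true and
a false atom shows that $c_i-c_j\in\{-1,0,1\}$. So the function is a constant plus
$\sum_{i\in I}y(p_i)$ for some set $I$. This sum takes $\min(|I|,2m-|I|)+1$ values on
$Z$. Hence $I$ or its complement has at most one element, as required.

For a non-rigid $E$ and a threshold $s$ of $\pi$, the equation $\mu(E)=s$ defines a
proper affine subspace of $\Lambda$. There are finitely many of these. Near the
uniform measure we can therefore choose a rational probability measure
$\mu\in\Lambda$ outside all of them. Choose a rational $\eta\in(0,1/2)$ with
$2\eta<|\mu(E)-s|$ for all these $E$ and $s$. For $E\subseteq Y$ put
\[
\xi(E)=
\begin{cases}
1/2+\eta & \text{if $E\cap Z=Z_i$ for some $i$},\\
1/2-\eta & \text{if $E\cap Z=Z\setminus Z_i$ for some $i$},\\
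\mu(E\cap Z) & \text{otherwise.}
\end{cases}
\]
Then $\xi$ falsifies $\Avg_m$.

Let $\beta$ be a base of $\pi$, and let $I$ be the set of all $i$ such that
$Z_i=E\cap Z$ for some $E\in\Alg(\beta)$. Any $w+1\leq m$ of the sets $Z_i$ cut $Z$
into $2^{w+1}$ parts, so $|I|\leq w$. Hence some $y^*\in Z$ lies in $Z_i$ for all
$i\in I$. Consider the measure $(1-2\eta)\mu+2\eta\,\delta_{y^*}$ and a set
$E\in\Alg(\beta)$. If $E\cap Z$ is rigid, this measure gives $E$ exactly the value
$\xi(E)$. Otherwise its value is within $2\eta$ of $\xi(E)$, and so on the same side
of every threshold of $\pi$. Thus $\xi$ fits $\pi$, which contradicts
Theorem~\ref{thm:phantom}.

In a finitary calculus every derivable formula has a finite derivation. This gives
the second statement.
\end{proof}

\textbf{The Rule Lowers the Cost of Modal Theorems.}
Take atoms $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$, and write $\#a$ and $\#b$ for the
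numbers of true atoms in the two groups. Let $F_n$ be a propositional formula of
polynomial size that says $\#a\leq\#b$. It exists because this is a majority
condition on the literals $\lnot a_i$ and $b_j$~\cite{val}. Let $\mathsf{Perm}$ be
the usual formula saying that an $n\times n$ matrix has exactly one true entry in
each row and each column. Put
\[
\Hall_n \;=\;
\mathsf{Perm}\Big(\big(P_{\geq 1}(a_i\to b_j)\big)_{i,j\leq n}\Big)\to P_{\geq 1}F_n~.
\]
With $\Box$ in place of $P_{\geq 1}$ this formula holds in every Kripke model. So it
is the image of a theorem of $\D$ under the embedding of~\cite{kok}. We need the
following result.

\begin{theorem}[{\cite[Theorem~1]{cgrss}}]\label{thm:match}
Monotone Boolean circuits that decide whether a bipartite graph with $n$ vertices on
each side has a perfect matching have size at least $2^{n^{1/3-o(1)}}$.
\end{theorem}

\begin{theorem}\label{thm:speedup}
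The formula $\Hall_n$ has a derivation of cost $O(n^2)$ in $\LPP$, and hence in
$\PPJ$. For every fixed $w$, each finite derivation of $\Hall_n$ in a calculus of
width $w$ has cost at least $2^{n^{1/3-o(1)}}$.
\end{theorem}

\begin{proof}
Put $W=\lnot F_n$. For the upper bound we describe $O(n^2)$ additions and consider a
solution $x$. The indices $i,j,h$ range over $1,\ldots,n$.

Let $C_{i,h}$ say that $W$ holds and that $a_i$ is the $h$-th true atom among
$a_1,\ldots,a_n$. Split $W\land a_i$ into $C_{i,1},\ldots,C_{i,n}$, and split
$W\land(\#a\geq h)$ into $C_{1,h},\ldots,C_{n,h}$. Then
\[
\sum_ix(W\land a_i)=\sum_hx\big(W\land(\#a\geq h)\big)~.
\]
Do the same for the $b_j$. Since $W$ means $\#a>\#b$, we can split
$W\land(\#a\geq h)$ into $W\land(\#b\geq h)$, $W\land(\#a=h)$ and a remainder. We can
also split $W$ into the formulas $W\land(\#a=h)$. Summing over $h$ gives
\begin{equation}\label{eq:count}
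\sum_ix(W\land a_i)\geq\sum_jx(W\land b_j)+x(W)~.
\end{equation}
For all $i,j$, split $W\land a_i$ according to $b_j$ and $W\land b_j$ according to
$a_i$, using the same formula for the common part. Split $\top$ into $a_i\to b_j$,
$W\land a_i\land\lnot b_j$ and a remainder. Then $x(a_i\to b_j)=1$ implies
$x(W\land a_i)\leq x(W\land b_j)$. Finally, split $\top$ into $F_n$ and $W$. If $x$
satisfies the antecedent of $\Hall_n$, we sum the last inequality along the
permutation. By~\eqref{eq:count} we get $x(W)=0$, so $x(F_n)=1$.
Lemma~\ref{lem:local} now gives the derivation.

For the lower bound let $\pi$ be a finite derivation of cost $N$. For a bipartite
graph $S\subseteq\{1,\ldots,n\}^2$, define the \emph{$S$-null} subsets of $Y$
inductively:
\begin{enumerate}[label=(\arabic*)]
\item
$\emptyset$ is $S$-null, and so is $\ext{a_i\land\lnot b_j}$ for $(i,j)\in S$;
\item
if $E,E',E''\in\Alg(\beta)$ for a base $\beta$ of $\pi$, the sets $E'$ and $E''$ are
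$S$-null and $E\subseteq E'\cup E''$, then $E$ is $S$-null.
\end{enumerate}
Since $w$ is fixed, this definition involves $O(N+n^2)$ sets and rules, and the
closure is reached after as many rounds. So a monotone circuit of size
$O((N+n^2)^2)$ decides from $S$ whether $\ext{W}$ is $S$-null. By
Theorem~\ref{thm:match} it suffices to show that this happens iff $S$ has a perfect
matching.

Let $Y_S$ be the set of assignments that satisfy $a_i\to b_j$ for all $(i,j)\in S$.
By induction, every $S$-null set is disjoint from $Y_S$. If $S$ has no perfect
matching, Hall's theorem gives a set of left vertices with a smaller set of
neighbours. These two sets define a member of $Y_S\cap\ext{W}$, so $\ext{W}$ is not
$S$-null.

For the converse we may assume, by monotonicity, that $S$ is itself a perfect
matching. Suppose that $\ext{W}$ is not $S$-null. Let $y_0\in Y_S$ make all atoms
false. Choose a rational $\eta\in(0,1/2)$ such that no threshold of $\pi$ lies in
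$(0,\eta]\cup[1-\eta,1)$. For $y_0\notin E$, put $\xi(E)=0$ if $E$ is $S$-null and
$\xi(E)=\eta$ otherwise. For $y_0\in E$, put $\xi(E)=1-\xi(Y\setminus E)$.

Given a base $\beta$, let $\mu$ put mass $1-\eta$ on $y_0$ and share the mass $\eta$
equally among the cells of $\Alg(\beta)$ that are not $S$-null. There is such a
cell, namely that of $y_0$. A set $E\in\Alg(\beta)$ is $S$-null iff all its cells
are. So for $y_0\notin E$, either $\mu(E)=\xi(E)=0$ or both numbers lie in
$(0,\eta]$. For $y_0\in E$, either both are $1$ or both lie in $[1-\eta,1)$. Hence
$\xi$ fits $\pi$.

We have $\xi\models P_{\geq 1}(a_i\to b_j)$ iff $\ext{a_i\land\lnot b_j}$ is
$S$-null. This holds for $(i,j)\in S$. It fails for $(i,j)\notin S$, because the
assignment that makes only $a_i$ and its partner true lies in $Y_S$. So $\xi$
satisfies the antecedent of $\Hall_n$. But $\xi(\ext{F_n})=1-\eta$, so it falsifies
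the consequent. This contradicts Theorem~\ref{thm:phantom}.
\end{proof}

The usual Hilbert system for $\D$ translates into a finitary calculus of width $2$,
so the lower bound applies to it. For large $n$ the derivation of cost $O(n^2)$ is
necessarily infinite. By the remark after Lemma~\ref{lem:local}, the same additions
give a finite derivation with $O(n^2)$ steps in the linear system of~\cite{fhm}.

\end{document}
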